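# An exact, jitter-stable mapping from rational ReLU networks to spiking neural networks at polynomial cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of rectified linear units (ReLUs) can be mapped exactly to networks of integrate-and-fire neurons that fire once, provided that spike times are perfectly precise. We ask how much timing noise an exact mapping can tolerate. For the mapping of Stanojevic et al. we prove that the amplification of jitter can be exponential in depth. Its variant with increasing membrane potentials has this defect even on typical wide random networks. We then show that the loss is avoidable. Every ReLU network with rational parameters, inputs in the unit cube and outputs in $[-1,1]$ maps exactly to a polynomially larger single-spike network with skip connections, constant thresholds and increasing potentials. If all spike arrivals are displaced by at most $\sigma\le1$, its output lies within $\varepsilon\sigma$ of the ReLU output at some input within $(1+\varepsilon)\sigma$ of the true one. The latency is a polynomial in the description length, divided by $\varepsilon$. Neither the leading factor $1$ nor the dependence on $\varepsilon$ can be improved.

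## 1 Introduction

Spiking neural networks (SNNs) are candidates for low-power inference because their neurons communicate rarely. With time-to-first-spike coding, one spike carries a whole real number [1, 2]. This economy places the burden of precision on spike times, which no physical device controls perfectly.

Stanojevic et al. [3] showed that a deep ReLU network can be converted without error into an SNN with one spike per ReLU. Their main difficulty is that a spike cannot be withdrawn when inhibition arrives late. They resolve it with a temporarily raised threshold, and they also propose a variant with constant thresholds in which potentials always increase. They study jitter by simulation, and later work restores accuracy under jitter by fine-tuning [4]. Singh et al. [5] give another exact emulation and leave its behaviour under noise open. Approximation by noisy spiking neurons goes back to Maass [1], and continuity in the parameters is known for excitatory networks [6]. To our knowledge, no earlier mapping is both exact and provably stable at polynomial cost.

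Two obvious remedies fall short. Slowing the network down reduces the effect of jitter, but we show that the slowdown may have to be exponential. Simulating the ReLU network digitally at fixed precision tolerates jitter, but leaves a rounding error even when there is no noise.

An ideal mapping would (i) be exact without jitter and (ii) suffer hardly more from jitter on all spikes than from jitter on the input spikes alone. In numerical analysis, a guarantee of this form is called mixed forward-backward stability [7].

In this paper we construct such a mapping for ReLU networks with rational parameters and bounded outputs, using polynomially many neurons and polynomial latency. We also prove lower bounds showing that the mappings of [3] cannot give this guarantee.

## 2 Results

We first state the stable mapping and outline its proof. We then give the lower bounds and a simple repair of the increasing-potential variant of [3]. Complete proofs are in Methods. Throughout, $\|\cdot\|$ is the maximum norm and $[a]_+=\max(a,0)$.

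### 2.1 Main Theoretical Result

**Definition: Single-spike network.** *An input $x\in[0,1]^d$ is encoded by spikes at times $1-x_j$. Hidden neurons form an acyclic graph. From time $-1$ on, neuron $i$ has the potential*
$$V_i(t)=\alpha_i\,(t+1)+\sum_j J_{ij}\,[t-t_{ij}]_+ ,\tag{1}$$
*where $t_{ij}$ is the arrival time of the spike from $j$. The neuron fires once: when $V_i$ first reaches a constant threshold $\vartheta_i$, or at a fixed deadline $T_i$ if that comes first. Each output is an affine function of the arrival times of hidden spikes at a non-spiking readout. The latency is at most $T$ if all firing times lie in $[0,T]$.*

These are the neurons of [3], with a common start of integration and with skip connections allowed.

**Definition: Jitter.** *Under jitter $\sigma$, each arrival time differs from the firing time of its source by an arbitrary amount of at most $\sigma$. This includes input and readout synapses. The jitter is common if all synapses of a source have the same displacement.*

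**Theorem 1: Stable exact mapping.** *There is a polynomial $P$ with the following property. Let $f:[0,1]^d\to[-1,1]^{d'}$ be computed by a ReLU network with rational parameters and a description of $s$ bits, and let $0<\varepsilon\le1$. There is a single-spike network with at most $P(s)$ neurons and latency at most $P(s)/\varepsilon$, whose potentials always have slope between $1$ and $P(s)/\varepsilon$. For every input $x$, every $\sigma\in[0,1]$ and every realization of jitter $\sigma$, its output $y$ satisfies*
$$\|y-f(x')\|\le\varepsilon\sigma\quad\text{for some }x'\in[0,1]^d\text{ with }\|x'-x\|\le(1+\varepsilon)\sigma .\tag{2}$$

**Remarks.** (i) One network serves all noise levels, and $\sigma=0$ gives exactness on the whole cube. (ii) Nothing is assumed about the Lipschitz constant of $f$ or the size of its hidden activations. Other output ranges are handled by rescaling. (iii) For rational $\varepsilon$, the network is produced by a randomized polynomial-time algorithm that fails with probability at most $2^{-s}$. It needs no training data.

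**Corollary: Preserved decisions.** *In the setting of Theorem 1, suppose that one output of $f$ exceeds all others by more than $2\varepsilon\sigma$ at every input within $(1+\varepsilon)\sigma$ of $x$. Then the SNN selects that class under every realization of jitter $\sigma$.*

### 2.2 Proof Sketch of Main Theoretical Result

An *$\eta$-run* of a ReLU network is an evaluation in which an arbitrary error of magnitude at most $\eta$ is added to every hidden unit. Phase 1 replaces the given network by an equivalent one whose $\eta$-runs are stable. Phase 2 converts it to spikes.

**Phase 1: Preprocessing.** There are four ideas.

(i) *Unfolding the input.* We place each input coordinate on a closed curve and double its angle repeatedly. Errors made during the doubling amount to a small change of the input. As a function of all the angles, $f$ has a Lipschitz constant of order one.

(ii) *Removing one dimension per round.* We read finitely many binary digits of the direction of the current vector. They determine a subspace along which the function is linear. We evaluate that linear part and pass on the remainder. The subspace grows in each round, so the remainder eventually vanishes. Nearly orthogonal projections keep errors from multiplying.

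(iii) *Protection by coarse estimates.* Noise corrupts all digits beyond some unknown position. Each prefix of the digits gives an interval containing the true value. We clip the result to these intervals, from the finest to the coarsest. The finest reliable interval then limits the error.

(iv) *Random offsets.* A continuous network cannot read a digit at a point where that digit changes. We run copies with different offsets and take their median.

**Phase 2: Conversion.** An auxiliary neuron in each layer allows all hidden synapses to be inhibitory. A sufficiently strong constant current then keeps every potential increasing, and jitter produces an $\eta$-run.

### 2.3 Limits of exact mappings

In the family of [3], activations are rescaled by factors $\lambda_i^{(n)}>0$, with $\lambda^{(0)}_j=1$. The spiking weights are
$$J_{ij}^{(n)}=\frac{\alpha_i^{(n)}\,\bar w_{ij}^{(n)}}{1-\sum_k\bar w_{ik}^{(n)}},\qquad \bar w_{ij}^{(n)}=\frac{w_{ij}^{(n)}\lambda_j^{(n-1)}}{\lambda_i^{(n)}},\tag{3}$$
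where $\alpha_i^{(n)}>0$ and $\sum_k\bar w_{ik}^{(n)}<1$. The variant with increasing potentials requires
$$\alpha_i^{(n)}+\sum_j\min\big(J_{ij}^{(n)},0\big)>0 .\tag{4}$$
It is suggested in [3] that Eq. (4) can be met by the choice of $\alpha$. However, $J$ is proportional to $\alpha$ in Eq. (3), so $\alpha$ cancels. The condition can be met only through the rescaling, and this has a price.

**Theorem 2: Lower bounds.**

*(a) Consider a ReLU network with $M$ hidden layers, weight matrices $W^{(1)},\dots,W^{(M)}$ and one readout row $w$. For every mapping that obeys Eqs. (3) and (4), common jitter $\sigma$ on the last hidden layer can change the output by at least*
$$\sigma\,|w|\,[W^{(M)}]_+\cdots[W^{(1)}]_+\mathbf 1 ,$$
*where absolute values and rectification act entrywise. Suppose that the input dimension and all widths equal $N$, and that the weights are independent centred Gaussians of variance $2/N$. Then this quantity is at least $\sigma(N/4)^{(M+1)/2}$ with probability at least $1-(MN+1)\exp(-N/1000)$.*

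*(b) For every $m\ge1$ there is a ReLU network with $2m$ hidden layers of width two, weights in $[-1,2]$ and activations in $[0,1]$ that computes $f(x_1,x_2)=x_2$ and has the following property. Take any exact conversion of latency $T$ with the same layered architecture, in which each firing time is a monotone function of the corresponding activation. On some input, displacing one hidden spike by at most $2^{-m}T$ changes the output by $1$.*

*(c) In every single-spike network of latency $T$ that computes $f(x)=x$ exactly, jitter $\sigma\le1$ can cause an error of at least $(1+1/T)\sigma$.*

Part (a) holds however long the hidden time windows are. It does not affect the benchmarks of [3], which did not impose Eq. (4). Part (b) is a worst-case statement that also covers nonlinear monotone codes. Part (c) shows that Eq. (2) requires $T\ge1/(2\varepsilon)$, whatever the number of neurons.

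### 2.4 Mapping with one extra neuron per layer

The penalty in Theorem 2(a) can be removed by Phase 2 alone, for arbitrary real weights.

**Proposition: Increasing potentials without rescaling.** *Consider a ReLU network with $M$ hidden layers. Each layer reads at most $N$ inputs or earlier units, through weights of magnitude at most $W$. Suppose that the admissible inputs have coordinates in $[0,X]$ and that no unit exceeds $X$ in any $\eta_0$-run on them. Fix $S\ge1$, and let an input value $a$ be delivered at time $T_0-Sa$.*

*There is a single-spike network with one neuron per ReLU and one extra neuron per hidden layer, slopes between $1$ and $2+2WN$, and last deadline*
$$T_0+M\,[\,2+SX+SWN(X+2)\,].$$
*If $\sigma\le1$ and $\eta=(1+3WN)\sigma/S\le\eta_0$, then under jitter $\sigma$ the values $(T_i-t_i)/S$ decoded from the firing times $t_i$ form an $\eta$-run. If this jitter is common, the values decoded from the arrival times form a $(2\sigma/S)$-run on the received input.*

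With $S=1$, common jitter therefore acts as noise of size $2\sigma$ on the original, unscaled activations.

## 3 Discussion

Our results identify two sources of sensitivity in exact mappings. The first is the rescaling forced by Eq. (4), which one extra neuron per layer removes. The second is ill-conditioning inside the ReLU network itself. Neuron-by-neuron conversion with a monotone code can inherit it, whereas Theorem 1 removes it at polynomial cost.

The guarantee extends to the slope mismatch studied in [3]. An error $Y$ in $\alpha_i$ changes the potential by at most $|Y|(T+1)$. Since the unperturbed slope is at least one, the spike moves by at most the same amount, so the mismatch acts as jitter.

The construction draws on several earlier ideas:

- Decomposing a vector by repeated Diophantine approximation is due to Frank and Tardos [8]. Iterated directional derivatives were studied by Nesterov [9].
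- Digit extraction by neural networks appears in [10], and medians of shifted copies in [11].
- Fixing random choices for all inputs at once follows Adleman [12] and its extension to real inputs [13].
- Angle doubling is a known analog code [14], related to grid codes [15]. Its analysis here is the shadowing argument for expanding maps.
- Adapting to an unknown noise level through intervals resembles Lepski's method [16].

What we add is an exact recursion whose errors stay polynomially bounded at every noise level, and the resulting stability theorem.

Three questions remain. (i) Our polynomial has high degree, because the network contains Boolean circuits for lattice reduction. Theorem 1 is therefore not a hardware design, and we do not know whether nearly linear size suffices. (ii) We do not know whether it extends to arbitrary real weights, with size polynomial in the number of ReLUs. (iii) Independent random jitter may allow cheaper constructions than the bounded worst-case jitter treated here.

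## 4 Methods

### 4.1 Circuits

A *circuit* is a sequence of gates. A gate takes the minimum, maximum or median (med) of three affine functions of the inputs and earlier gates. The three functions need not be distinct. The gate clips the result to an interval $[-R,R]$, where $R$ may depend on the gate. Each of these operations changes by at most the largest change in its arguments.

In an $\eta$-run, an error of at most $\eta$ is added to each gate, and all later gates see the perturbed value. A circuit is *small* if its number of gates, its clipping bounds, and the magnitudes and bit lengths of its rational coefficients are $\mathrm{poly}(s)$. In Lemmas 1–3, $\eta$ ranges from $0$ up to a sufficiently small inverse polynomial in $s$. A number is *dyadic* if it is an integer divided by a power of two.

### 4.2 Preprocessing of Lipschitz networks

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R$ be $2^{-p}$ times the output of a ReLU network with integer weights and no biases. Let $n$, the integer $p\ge0$ and the description length be $\mathrm{poly}(s)$. If $F$ is 1-Lipschitz, there is a small circuit whose output is within $\mathrm{poly}(s)\,\eta$ of $F(x)$ in every $\eta$-run on every $x\in[-1,1]^n$.*

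*Proof.* **(i) Two subroutines.** Given $u\in\mathbb Q^n$ and a rational $0<\delta<1$, one can find in polynomial time $v\in\mathbb Z^n$ and an integer $q$ with
$$\|qu-v\|\le\delta,\qquad 1\le q\le 2^{n^2}\delta^{-n}.\tag{5}$$
This follows from [17, Proposition 1.39].

Next, let independent integer vectors $v_1,\dots,v_k$ span a space $\mathcal V$. One can find in polynomial time a dyadic matrix $Q$ with
$$Q^2=Q,\qquad\ker Q=\mathcal V,\qquad\|Q\|_2\le1+1/n .\tag{6}$$
For $k=n$ take $Q=0$. Otherwise, the Hermite normal form algorithm [18] gives a unimodular $U$ such that the last $n-k$ rows of $U[v_1\cdots v_k]$ vanish. Let $A$ consist of the last $n-k$ rows of $U$. Write $U^{-1}=[C\;B]$, where $C$ has $k$ columns. Then $\ker A=\mathcal V$, $AC=0$ and $AB=I$.

Hence $(B+CZ)A$ is a projection with kernel $\mathcal V$ for every $Z$. It is orthogonal for $Z=-(C^\top C)^{-1}C^\top B$. Rounding this $Z$ to a dyadic matrix, with operator-norm error at most $1/(n\|C\|_2\|A\|_2)$, gives Eq. (6).

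**(ii) An exact recursion.** If each rectifier is replaced by the identity or by zero, every pre-activation becomes an integer linear form. Choose an integer $H\ge n$ of polynomial bit length that bounds the $\ell_1$ norms of all these forms. Put $\mathcal A_0=\{a\in\mathbb Z^n:\|a\|_1\le H\}$.

Call $y,y'$ *compatible* for a set $\mathcal A$ if $(a\cdot y)(a\cdot y')\ge0$ for all $a\in\mathcal A$. If $y,y'$ are compatible for $\mathcal A_0$, induction over the units gives one on/off pattern valid for $y$, $y'$ and $y+y'$. Thus $F(y+y')=F(y)+F(y')$.

Given integer vectors $v_1,v_2,\dots$, define $F_0=F$ and
$$F_k(y)=\lim_{\tau\downarrow0}\frac{F_{k-1}(v_k+\tau y)-F_{k-1}(v_k)}{\tau},\qquad \mathcal A_k=\{a\in\mathcal A_{k-1}:a\cdot v_k=0\}.$$
Each $F_k$ is positively homogeneous and 1-Lipschitz. A network for $F_k$ is obtained from the one for $F_{k-1}$ by fixing the state of each rectifier whose argument at $v_k$ is nonzero. So $F_k$ can be evaluated in polynomial time and takes dyadic values at dyadic points. Moreover,
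$$F_k(y+y')=F_k(y)+F_k(y')\quad\text{if }y,y'\text{ are compatible for }\mathcal A_k .\tag{7}$$
Indeed, $v_k+\tau y$ and $v_k+\tau y'$ are then compatible for $\mathcal A_{k-1}$ when $\tau$ is small. Eq. (7) follows by induction and homogeneity.

Set $\delta=1/(8H)$ and choose $K=\mathrm{poly}(s)$ with $4\cdot2^{-K}\,2^{n^2}\delta^{-n}\le\delta$. Fix dyadic offsets $\xi_1,\dots,\xi_n\in[0,1)$. Start from $r_1=x$ and $Q_0=I$, and write $\rho_k=\|r_k\|$. The recursion stops if $r_k=0$. Otherwise round $k$ forms
$$z_k=\tfrac14\big(r_k/\rho_k+(1+\xi_k)\mathbf 1\big)\in[0,1)^n .$$
Let $z_{k,\ell}$ be its truncation to $\ell$ binary digits per coordinate, and put $u_{k,\ell}=4z_{k,\ell}-(1+\xi_k)\mathbf 1$. Then $\|u_{k,\ell}\|\le2$ and $\|u_{k,\ell}-r_k/\rho_k\|\le4\cdot2^{-\ell}$. Applying Eq. (5) to $u_{k,K}$ gives $q_k$ and $v_k$ with
$$\|q_kr_k/\rho_k-v_k\|\le 1/(4H).\tag{8}$$
Take $Q_k$ from Eq. (6) for $\mathcal V_k=\mathrm{span}(v_1,\dots,v_k)$, and set $r_{k+1}=Q_kr_k$.

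The vector $v_k$ is independent of its predecessors. Otherwise $Q_{k-1}$ would map the vector in Eq. (8), of Euclidean norm at most $1/4$, to $q_kr_k/\rho_k$, of Euclidean norm at least $1$. This contradicts Eq. (6). The remainder therefore vanishes after at most $n$ rounds. Eq. (6) also gives $\rho_k\le3n\rho_j$ for $j\le k$, and in particular $\rho_k\le3n$.

Let $a\in\mathcal A_0$. If the integer $a\cdot v_k$ is nonzero, then $a\cdot r_k$ has the same sign by Eq. (8). So $v_k$ and $r_k$ are compatible for $\mathcal A_0$, which gives $F_k(r_k)=F_{k-1}(r_k)$. A vector in $\mathcal V_k$ is compatible for $\mathcal A_k$ with every vector. Hence $F_k$ is linear on $\mathcal V_k$, and Eq. (7) applies to the decomposition $r_k=(I-Q_k)r_k+r_{k+1}$.

Put $\varphi_k=F_{k-1}(r_k)$, and let $c_k$ list the values of $F_k$ on the columns of $I-Q_k$. We have shown that
$$\varphi_1=F(x),\qquad\varphi_k=c_k\cdot r_k+\varphi_{k+1}.\tag{9}$$
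The Lipschitz property adds
$$|\varphi_k|\le\rho_k,\qquad|\varphi_k-\rho_kF_{k-1}(u_{k,\ell})|\le4\cdot2^{-\ell}\rho_k .\tag{10}$$

The bit length of $v_k$ has a polynomial bound independent of $k$. Thus the entries of $Q_k$ and $c_k$ are computable in polynomial time from the digits of rounds $1,\dots,k$. The same holds for $F_{k-1}(u_{k,\ell})$, which needs only the first $\ell$ digits of round $k$. All these numbers are dyadic and have magnitude at most $3$.

For each of them, fix a polynomial-size Boolean circuit that reads only the digits it needs. It outputs the binary expansions of the positive and negative parts of the number. Let $D\ge2n+1$ be a polynomial that exceeds the sizes of all these circuits.

**(iii) Choice of offsets.** Let $\gamma$ be the largest power of two not exceeding $1/(60n^2K)$. Call the offsets *good for $x$* if, in every executed round,
$$\mathrm{dist}(2^\ell (z_{k})_i,\mathbb Z)\ge\gamma\qquad(1\le i\le n,\ 1\le\ell\le K).\tag{11}$$
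Draw the $\xi_k$ independently and uniformly from the multiples of $2^{-K}\gamma$ in $[0,1)$. Given the earlier offsets, $2^\ell(z_k)_i$ is uniform on a progression with step $h\le\gamma$ and $\Lambda/h$ terms, where $\Lambda=2^{\ell-2}\ge1/2$. At most $\Lambda+2$ integers are within $\gamma$ of this progression, and each excludes at most $3\gamma/h$ terms. One condition therefore fails with probability at most $15\gamma$, and the offsets are good with probability at least $3/4$.

We need offsets that work for all $x$ at once. Given the earlier digits, $r_k$ is a rational linear function of $x$. The signs of its coordinates, and of their pairwise sums and differences, identify $\rho_k$ as a linear form and decide whether it vanishes. The next digits and Eq. (11) are then decided by the signs of the linear forms
$$\rho_k\big(2^\ell(z_k)_i-j-\gamma'\big),\qquad j\in\{0,\dots,2^\ell\},\quad\gamma'\in\{0,\pm\gamma\}.$$
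All these forms have polynomial bit length. Over all offsets and digit histories there are thus $N_0\le2^{\mathrm{poly}(s)}$ of them. They have at most $(2N_0+1)^n$ sign patterns on $\mathbb R^n$, and inputs with the same pattern have the same good offsets.

Draw $\nu$ independent tuples of offsets. By Hoeffding's inequality, the probability that at least half are bad for some input is at most $(2N_0+1)^n\exp(-\nu/8)$. An odd $\nu=\mathrm{poly}(s)$ makes this smaller than $4^{-s}$. We fix tuples of which a majority is good for every $x$.

**(iv) The circuit for one tuple.** Tildes denote computed values, and $\tilde r_1=x$. Round $k=1,\dots,n$ contains the following gates.

*Amplitude.* A chain of maxima computes $\tilde\rho_k$, which is within $2n\eta$ of $\|\tilde r_k\|$. In this round a bit $\beta$ is represented by the value $\beta\tilde\rho_k$.

*Digits.* For each coordinate $i$, set $h_0=((\tilde r_k)_i+(1+\xi_k)\tilde\rho_k)/4$. For $\ell=1,\dots,K$, set
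$$b_\ell=\mathrm{med}\big(0,\ \tfrac4\gamma(2h_{\ell-1}-\tilde\rho_k),\ \tilde\rho_k\big),\qquad h_\ell=2h_{\ell-1}-b_\ell .$$
A digit gate $b$ from a round $j<k$ is imported as $\mathrm{med}(0,\,12n(2b-\tilde\rho_j),\,\tilde\rho_k)$.

*Logic.* The Boolean circuits of step (ii) are evaluated with minimum for AND, maximum for OR, and $b\mapsto\tilde\rho_k-b$ for NOT.

*Products.* Let $w$ be $\tilde\rho_k$ or a coordinate of $\tilde r_k$. The gate $\mathrm{med}(-b,w,b)$ multiplies $w$ by the bit that $b$ represents. A sum of such gates, weighted by signed powers of two of total magnitude below $8$, multiplies $w$ by a number supplied by the logic. In this way we compute $\tilde r_{k+1}$ as $Q_k\tilde r_k$. We also compute $c_k\cdot\tilde r_k$ and $G_{k,\ell}=F_{k-1}(u_{k,\ell})\tilde\rho_k$.

*Output.* After all rounds, set $y_{n+1,0}=0$. For $k=n,\dots,1$ compute
$$\begin{aligned}
y_{k,K+1}&=c_k\cdot\tilde r_k+y_{k+1,0},\\
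y_{k,\ell}&=\mathrm{med}\big(G_{k,\ell}-4\cdot2^{-\ell}\tilde\rho_k,\ y_{k,\ell+1},\ G_{k,\ell}+4\cdot2^{-\ell}\tilde\rho_k\big)\qquad(\ell=K,\dots,1),\\
y_{k,0}&=\mathrm{med}(-\tilde\rho_k,\ y_{k,1},\ \tilde\rho_k).
\end{aligned}$$
The result is $y_{1,0}$. We use the clipping bound $R=20n^2$. For the allowed $\eta$, none of the values estimated below reaches it.

**(v) Errors in the rounds.** Consider an $\eta$-run with offsets that are good for $x$, and put $E=53n^3D\eta$. Call the pair $(k,\ell)$ *resolved* if
$$\rho_k>6\cdot2^\ell E/\gamma,$$
and call round $k$ *complete* if $(k,K)$ is resolved. We claim that if all rounds before $k$ are complete, then
$$\|\tilde r_k-r_k\|_2\le51n^3D\eta,\qquad\text{and hence}\qquad|\tilde\rho_k-\rho_k|\le E .\tag{12}$$
This holds for $k=1$. Assume it up to $k$, with all earlier rounds complete.

Without noise, $h_\ell$ equals $\rho_k$ times the fractional part of $2^\ell(z_k)_i$. By Eq. (11), the noise-free value of $2h_{\ell-1}-\rho_k$ has magnitude at least $\gamma\rho_k$, and its sign gives digit $\ell$.

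With noise, the error in $h_0$ is at most $E$. While the digit gates saturate correctly, each step at most doubles this error and adds $2E$. So the error in $h_\ell$ is at most $(3\cdot2^\ell-2)E$. If $(k,\ell)$ is resolved, the error in $2h_{\ell-1}-\tilde\rho_k$ is thus at most $3\cdot2^\ell E<\gamma\rho_k/2$. Since $0<\tilde\rho_k\le2\rho_k$, the gate $b_\ell$ also saturates correctly. By induction, every resolved digit is represented with error at most $\eta$.

If $(k,1)$ is resolved, the imported digits also have error at most $\eta$. Indeed, $2b-\tilde\rho_j$ has the correct sign and magnitude at least $\rho_j/2$, and $6n\rho_j\ge2\rho_k\ge\tilde\rho_k$.

Each logic gate adds at most $\eta$ to the error. A Boolean circuit that reads only resolved digits therefore gives the correct bits with error at most $D\eta$. Since $|w|\le\tilde\rho_k+2n\eta$, multiplication by such a bit has error at most $2D\eta$, and multiplication by a number has error at most $16D\eta$. These errors are measured against the *computed* value $w$, so they do not involve the error already present in $w$.

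If round $k$ is complete, it follows that
$$\|\tilde r_{k+1}-r_{k+1}\|_2\le(1+1/n)\,\|\tilde r_k-r_k\|_2+17n^2D\eta .$$
There are at most $n$ rounds and $(1+1/n)^n<3$. This proves Eq. (12).

**(vi) Error in the output.** Suppose that all rounds before $k$ are complete, and that $\ell=0$ or $(k,\ell)$ is resolved. By Eq. (10), the noise-free outer arguments of the median $y_{k,\ell}$ bound an interval that contains $\varphi_k$ and has length at most $8\cdot2^{-\ell}\rho_k$. By step (v), the computed arguments differ from them by at most $5E$. Therefore, whatever the value of $y_{k,\ell+1}$,
$$|y_{k,\ell}-\varphi_k|\le\min\big(|y_{k,\ell+1}-\varphi_k|,\ 8\cdot2^{-\ell}\rho_k\big)+6E .\tag{13}$$

Let $k$ be the first incomplete round. Let $\ell<K$ be its last resolved position, with $\ell=0$ if there is none. As $(k,\ell+1)$ is unresolved, $8\cdot2^{-\ell}\rho_k\le96E/\gamma$. Eq. (13) then gives
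$$|y_{k,0}-\varphi_k|\le96E/\gamma+6(K+1)E .$$
If all rounds are complete, we start instead from $y_{n+1,0}=\varphi_{n+1}=0$.

By Eqs. (9), (12) and (13), each earlier round adds at most $(4n+6K+6)E$. Hence
$$|y_{1,0}-F(x)|\le\big[\,96/\gamma+n(4n+6K+6)\,\big]E=\mathrm{poly}(s)\,\eta .$$

Finally, a sorting network takes the median of the $\nu$ copies and adds an error of at most $\nu^2\eta$. A majority of the copies obeys the last bound, so their exact median obeys it too. ∎

**Lemma 2.** *Let $\Psi:\mathbb R^m\to[-1,1]$ be computed by a rational ReLU network of description length $\mathrm{poly}(s)$, with Lipschitz constant at most an absolute constant $C$. There is a small circuit whose $\eta$-runs on $[-2,2]^m$ return $\Psi$ within $\mathrm{poly}(s)\,\eta$.*

*Proof.* Introduce an input $w_0$. Clip the other inputs to $[-2[w_0]_+,\,2[w_0]_+]$ and multiply every bias by $[w_0]_+$. This gives a network $\Phi$ without biases. It equals $w_0\Psi(w/w_0)$ when $w_0>0$ and $\|w\|\le2w_0$. On that cone its gradient has $\ell_1$ norm at most $1+3C$, so $\Phi$ is $(2+6C)$-Lipschitz everywhere.

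Scale successive units by successive powers of a common denominator of the weights. This shows that $\kappa\Phi$ has an integer network, for a positive integer $\kappa$ of polynomial bit length. Let $p$ be minimal with $2^p\ge(2+6C)\kappa$, and apply Lemma 1 to $F=2^{-p}\kappa\Phi$. We recover $\Psi(w)=(2^{p+1}/\kappa)\,F(1/2,w/2)$, and the prefactor is bounded by a constant. ∎

### 4.3 Preprocessing of arbitrary networks

Extend the function $f$ of Theorem 1 to $\mathbb R^d$ by clipping its argument to the unit cube.

**Lemma 3.** *There is a small circuit such that every $\eta$-run on every $x\in[-1,2]^d$ returns a vector within $\mathrm{poly}(s)\,\eta$ of $f(\hat x)$, for some $\hat x$ with $\|\hat x-x\|=O(\eta)$.*

*Proof.* **(i) Fixed building blocks.** Let $\omega:\mathbb R/\mathbb Z\to\Gamma$ traverse the boundary $\Gamma$ of $[-1,1]^2$ at constant speed, starting at a corner. Define an angle on the ring $\mathcal U=\{y:1/2\le\|y\|\le3/2\}$ as follows. Clip $y$ to $[-1,1]^2$, put $\mu=\|y\|$, and add $\mathrm{med}(\mu-1,y_i,1-\mu)$ to each coordinate $y_i$. This retracts $\mathcal U$ onto $\Gamma$. Applying $\omega^{-1}$ gives $\mathrm{ang}(y)\in\mathbb R/\mathbb Z$.

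Let saw be the triangle wave of period one that equals $t$ on $[-1/4,1/4]$. For $y,y'\in\mathcal U$ put
$$\mathrm{dbl}(y)=\omega(2\,\mathrm{ang}(y)),\qquad\Delta(y,y')=\mathrm{saw}\big(\mathrm{ang}(y')-2\,\mathrm{ang}(y)\big).$$
Let $\mathcal O\subset\mathbb R^4$ be the open set of pairs of interior points of $\mathcal U$ for which $\mathrm{ang}(y')-2\,\mathrm{ang}(y)$ has distance less than $1/4$ from $\mathbb Z$. On $\mathcal O$,
$$\Delta(y,y')\equiv\mathrm{ang}(y')-2\,\mathrm{ang}(y)\pmod1 .\tag{14}$$
The set $\mathcal O$ contains the compact curve $\mathcal Z=\{(\omega(t),\omega(2t))\}$, on which $\Delta=0$. Using a fine rational triangulation, choose a continuous piecewise linear $\chi:\mathbb R^4\to[0,1]$ that equals $1$ near $\mathcal Z$ and has compact support in $\mathcal O$.

The maps $\omega|_{[-1,2]}$, dbl, $\Delta$ and $\chi$ are continuous and piecewise linear with rational data. By triangulation, they extend to maps of this kind on the whole space. Each coordinate of such a map is a maximum of minima of its affine pieces [19]. All four are therefore computed by fixed rational ReLU networks.

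**(ii) A function with a bounded Lipschitz constant.** Choose $L=\mathrm{poly}(s)$ such that $f$ is $2^L$-Lipschitz. The weight magnitudes give such a bound. We define a function $\Psi$ of $x$, clipped to $[-1,2]^d$, and of further inputs $y_{i,\ell}\in\mathbb R^2$ for $1\le i\le d$ and $1\le\ell\le L$. With $y_{i,0}=\omega(x_i)$, put
$$\hat x_i=x_i+\sum_{\ell=1}^L2^{-\ell}\Delta(y_{i,\ell-1},y_{i,\ell}),\qquad\chi_*=\min_{i,\ell}\chi(y_{i,\ell-1},y_{i,\ell}),$$
$$\Psi_j=\mathrm{med}\big(-\chi_*,\,f_j(\hat x),\,\chi_*\big).$$
This is a rational ReLU network of polynomial description length.

Consider the open set on which all consecutive pairs lie in $\mathcal O$. There, Eq. (14) telescopes to
$$2^L\hat x_i\equiv\mathrm{ang}(y_{i,L})\pmod 1 .$$
Since $\hat x$ is continuous, it is locally $O(2^{-L})$-Lipschitz on this set. So $\Psi$ is locally $O(1)$-Lipschitz there. Around every other point, $\chi_*$ and $\Psi$ vanish identically. Hence $\Psi$ is globally $O(1)$-Lipschitz, and Lemma 2 applies to each $\Psi_j$.

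**(iii) The circuit.** Compute $\tilde y_{i,1}$ as $\mathrm{dbl}(\omega(x_i))$, and each later $\tilde y_{i,\ell}$ as $\mathrm{dbl}(\tilde y_{i,\ell-1})$. Each step has error $O(\eta)$. Since dbl takes values in $\Gamma$, every $\tilde y_{i,\ell}$ lies within $O(\eta)$ of $\Gamma$, uniformly in $\ell$. Every consecutive pair thus lies within $O(\eta)$ of $\mathcal Z$.

It follows that $\chi_*=1$ and that all values of $\Delta$ are $O(\eta)$. Therefore $\Psi(x,\tilde y)=f(\hat x)$ with $\|\hat x-x\|=O(\eta)$. We feed $(x,\tilde y)$ to the circuits of Lemma 2, which are accurate on every input in their domain. The same $\hat x$ serves all outputs. ∎

### 4.4 Conversion to SNN

*Proof of the Proposition.* A neuron with deadline $T_i$ represents the value $a_i$ by firing at $T_i-Sa_i$. First consider a unit $[b+\sum_jw_ja_j]_+$ with all $w_j\le0$. Choose
$$J_{ij}=w_j,\qquad\alpha_i=1-\sum_jJ_{ij},\qquad\vartheta_i=T_i+\alpha_i-\sum_jJ_{ij}T_j-Sb .\tag{15}$$
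The slope always lies between $1$ and $\alpha_i$. Let $a_j'=(T_j-t_{ij})/S$ be the received values, so that $|a'_j-a_j|\le\sigma/S\le1$. After the last arrival, Eq. (1) gives
$$V_i(t)-\vartheta_i=t-T_i+S\Big(b+\sum_jw_ja'_j\Big).$$
Suppose that the bracket is at most $X'$ and that $T_i\ge T_j+1+SX'$ for all sources $j$. Then the zero of this expression does not precede any arrival. Since $V_i$ increases, it is the first threshold crossing. Firing at the deadline supplies the rectification.

Now consider a general layer, and let $c\in[0,W]$ bound its weights from above. Add the unit
$$a_0=cN(X+1)-c\sum_ja_j ,$$
where the sum runs over all sources of the layer. Even under jitter its value lies in $[0,WN(X+2)]$, so rectification does not change it. Rewrite each unit of the layer as
$$\Big[\,b_i+cN(X+1)-a_0+\sum_j(w_{ij}-c)\,a_j\Big]_+ .$$
All weights are now nonpositive, so Eq. (15) applies with $\alpha_i\le2+2WN$. Advance the deadline by $1+SWN(X+2)$ for the extra neuron, and then by $1+SX$ for the layer.

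Jitter changes the argument of each unit by at most $(1+cN+\sum_j|w_{ij}-c|)\sigma/S\le\eta$. By induction over the layers, the values form an $\eta$-run. They are therefore at most $X$, which justifies the deadlines.

Under common jitter, the two occurrences of $c\sum_ja'_j$ cancel. Only the displacements of the extra spike and of the unit's own spike remain, and together they contribute at most $2\sigma/S$. ∎

*Proof of Theorem 1.* Each gate of the circuit in Lemma 3 is realized by a constant number of ReLUs with skip connections, using $\max(A,B)=B+[A-B]_+$ and $\min(A,B)=A-[A-B]_+$. The last of these units stores the gate value plus $R$. An $\eta$-run of this ReLU network is an $O(\eta)$-run of the circuit. Because every gate is clipped, all units are polynomially bounded in every run with $\eta\le1$. So the Proposition applies with $M,N,W,X=\mathrm{poly}(s)$.

Each input spike is sent to a single relay neuron. Its arrival time is $1-\tilde x_j$, where $|\tilde x_j-x_j|\le\sigma$ and thus $\tilde x_j\in[-1,2]$. The relay has $J=-S$, $\alpha=1+S$, deadline $T_0=2+3S$ and threshold $T_0+1$. It fires at $T_0-S(2-\tilde x_j)$. We use $2-\tilde x_j\in[0,3]$ as the input value in the Proposition, and absorb this affine change into the following weights.

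The network then performs an $\eta$-run on $\tilde x$ with $\eta=\mathrm{poly}(s)\,\sigma/S$. Jitter at the readout adds at most $\sigma/S$. Choose $S=\mathrm{poly}(s)/\varepsilon$ large enough. Lemma 3 gives $\|y-f(\hat x)\|\le\varepsilon\sigma$ and $\|\hat x-\tilde x\|\le\varepsilon\sigma$. Clipping $\hat x$ to the unit cube gives the point $x'$ of Eq. (2).

The bounds on size, latency and slopes follow from the Proposition and the relay parameters. Every step takes polynomial time. The only random step is the choice of offsets, which fails with probability below $4^{-s}$ for each of at most $s$ outputs. ∎

### 4.5 Proof of the lower bounds

**(a)** Substituting Eq. (3), the left side of Eq. (4) equals
$$\alpha_i^{(n)}\,\frac{1-\sum_j[\bar w_{ij}^{(n)}]_+}{1-\sum_j\bar w_{ij}^{(n)}} .$$
So Eq. (4) is equivalent to $\lambda_i^{(n)}>\sum_j[w_{ij}^{(n)}]_+\lambda_j^{(n-1)}$. By induction, $\lambda^{(M)}\ge[W^{(M)}]_+\cdots[W^{(1)}]_+\mathbf 1$ entrywise. The readout weights of the SNN are $w_j\lambda_j^{(M)}$. Displacing the last spikes by $\pm\sigma$, with suitable signs, changes the output by $\sigma\sum_j|w_j|\lambda_j^{(M)}$.

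In the Gaussian case, the sum of the positive parts of a row has mean $\sqrt{N/\pi}$. It is a $\sqrt2$-Lipschitz function, in the Euclidean norm, of $N$ standard Gaussians. By Gaussian concentration, it falls below $\sqrt N/2$ with probability at most
$$\exp\!\big(-N(\pi^{-1/2}-\tfrac12)^2/4\big)\le\exp(-N/1000).$$
A union bound over the $MN+1$ rows proves the claim.

**(b)** Let the first $m$ layers apply $(a,b)\mapsto(a,(a+b)/2)$. Let the next $m$ layers apply the inverse map $(a,b)\mapsto(a,2b-a)$, and read out the second unit. All activations lie in $[0,1]$, and the output is $x_2$. With $h=2^{-m}$, layer $m$ holds $(x_1,\,(1-h)x_1+hx_2)$.

The firing time of its second neuron is a monotone function of the activation, with values in $[0,T]$. For some $j\in\{0,\dots,2^m-1\}$, the times for the activations $jh$ and $(j+1)h$ therefore differ by at most $hT$. Put $x_1=jh/(1-h)\in[0,1]$. The inputs $(x_1,0)$ and $(x_1,1)$ produce these two activations, and they produce the same spike in the first neuron. One displacement of at most $hT$ thus turns the output $0$ into the output $1$.

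**(c)** The output changes by $1$ between the inputs $0$ and $1$, while each firing time changes by at most $T$. The readout weights therefore have total magnitude at least $1/T$. At input $0$, advance all arrivals of the input spike by $\sigma$. The hidden neurons then fire as they do for input $\sigma$, which gives output $\sigma$. Displacing the arrivals at the readout by $\pm\sigma$ adds at least $\sigma/T$. ∎

## References

[1] W. Maass. Fast sigmoidal networks via spiking neurons. *Neural Computation* 9, 1997.

[2] B. Rueckauer and S.-C. Liu. Conversion of analog to spiking neural networks using sparse temporal coding. *ISCAS*, 2018.

[3] A. Stanojevic, S. Woźniak, G. Bellec, G. Cherubini, A. Pantazi and W. Gerstner. An exact mapping from ReLU networks to spiking neural networks. arXiv:2212.12522, 2022.

[4] A. Stanojevic et al. High-performance deep spiking neural networks with 0.3 spikes per neuron. *Nature Communications* 15, 2024. arXiv:2306.08744.

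[5] M. Singh, A. Fono and G. Kutyniok. Expressivity of spiking neural networks. arXiv:2308.08218, 2023.

[6] A. M. Neuman, D. Dold and P. C. Petersen. Stable learning using spiking neural networks equipped with affine encoders and decoders. arXiv:2404.04549, 2024.

[7] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, 2nd edition, 2002.

[8] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

[9] Yu. Nesterov. Lexicographic differentiation of nonsmooth functions. *Mathematical Programming* 104, 2005.

[10] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[11] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis* 53, 2021.

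[12] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

[13] F. Cucker, M. Karpinski, P. Koiran, T. Lickteig and K. Werther. On real Turing machines that toss coins. *STOC*, 1995.

[14] V. A. Vaishampayan and S. I. R. Costa. Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources. *IEEE Transactions on Information Theory* 49, 2003.

[15] S. Sreenivasan and I. Fiete. Grid cells generate an analog error-correcting code for singularly precise neural computation. *Nature Neuroscience* 14, 2011.

[16] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 1990.

[17] A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 1982.

[18] R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM Journal on Computing* 8, 1979.

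[19] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* 43, 2002.
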